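# A Short Proof of the Risk Identity for Noisy Similar and Dissimilar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When class labels are sensitive, a learner may only be told whether two instances are Similar (S) or Dissimilar (D), and these answers may be wrong. Dan, Bao and Sugiyama showed, under two noise models, that a suitably weighted risk on such data is an affine function of the clean classification risk. We give a short proof of this theorem, with the same constants and no added assumption. After centering the pair label, its magnitude is the misclassification weight and its conditional mean is a multiple of the class label. The theorem then follows by taking one expectation. The same observation yields the corrected loss and generalization bounds for both of their algorithms.

## 1 Introduction

Pairwise supervision lets annotators compare two instances without disclosing the class of either. [Bao et al., 2018] and [Shimada et al., 2019] showed how to train a classifier from such comparisons by empirical risk minimization (ERM). [Dan et al., 2020] allowed the comparisons to be noisy and proposed two algorithms, loss correction and weighted classification.

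We take their Theorem 3 as their main theorem. It states that, for explicit constants $\alpha$ and $A$, the $\alpha$-weighted noisy risk equals $A$ times the clean risk, plus a term that does not depend on the classifier. It underlies their conclusions about Bayes classifiers and their guarantee for weighted classification.

The arXiv version, which is the one we compare with, states the theorem without a written proof, after computing noisy posteriors and Bayes thresholds. The closest written proof we know is that of [Natarajan et al., 2013] for class-conditional label noise, a result extended to symmetric losses by [Ghosh et al., 2015]. It expresses both conditional risks through the posteriors, treats the two predictions separately, and solves the resulting equations for the constants.

In this paper, we replace that calculation by one property of a centered label. Our contributions are the following:

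- A short, self-contained proof of the main theorem for both noise models, all priors and all noise rates. **It consists of Lemma 1 and the two displays in the proof of Theorem 3.**
- A derivation of the corrected loss from the same lemma, without matrix inversion.
- A direct proof of the generalization bound for weighted classification that quotes no calibration theorem. The printed form of this bound needs repairs to be informative, and we show that each repair is necessary.

Theorems 1–3 are numbered as in [Dan et al., 2020]. Theorem 4 corresponds to their unnumbered theorem.

## 2 Problem Setup

Let $(X,Y)$ and $(X',Y')$ be independent draws from a distribution $\mathcal Z$ on $\mathcal X\times\{\pm1\}$, and let $\pi=P(Y=1)$. The pair receives a label $Q\in\{\pm1\}$, where $Q=1$ means similar. Without noise, $Q=YY'$. We write $\mathcal Z_Q$ for the law of $(X,Q)$.

Put $\operatorname{sign}(t)=1$ for $t>0$ and $\operatorname{sign}(t)=-1$ otherwise. The clean risk of a measurable $f:\mathcal X\to\mathbb R$ is $R_{\mathcal Z}(f)=P(\operatorname{sign}f(X)\ne Y)$, and $R^*$ is its infimum.

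### 2.1 Noise Model 1: Pairing Corruption

Here $Q$ is obtained by flipping $YY'$, with probability $\rho_S$ if $YY'=1$ and $\rho_D$ if $YY'=-1$. The constants are

$$
\alpha=\frac{1-\rho_S+\rho_D}{2},\qquad A=\frac{1-\rho_S-\rho_D}{2}\,(2\pi-1). \tag{1}
$$

### 2.2 Noise Model 2: Labeling Corruption

Here the two class labels are flipped independently, a positive label with probability $\rho_+$ and a negative one with probability $\rho_-$. This gives $\tilde Y$ and $\tilde Y'$, and $Q=\tilde Y\tilde Y'$. With $m=E[\tilde Y']=\pi(1-2\rho_+)-(1-\pi)(1-2\rho_-)$, the constants are

$$
\alpha=\frac{1+m(\rho_--\rho_+)}{2},\qquad A=\frac{1-\rho_+-\rho_-}{2}\,m. \tag{2}
$$

[Dan et al., 2020] write this $\alpha$ in the expanded form

$$
\pi(1-\rho_++\rho_+^2-\rho_+\rho_-)-\tfrac12(1-\rho_+-\rho_-)+(1-\pi)(1-\rho_-+\rho_-^2-\rho_+\rho_-).
$$

The two expressions are equal, since both are affine in $\pi$ and they agree at $\pi=0$ and $\pi=1$.

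### 2.3 The Centered Label

In either model, define

$$
S=1_{\{Q=1\}}-\alpha .
$$

Since $0\le\alpha\le1$, we have $S=Q|S|$, with $|S|=1-\alpha$ when $Q=1$ and $|S|=\alpha$ when $Q=-1$.

**Lemma 1:** Under either noise model, $E[S\mid X,Y]=AY$.

*Proof.* For pairing corruption,

$$
P(Q=1\mid X,Y,Y')=\frac{1-\rho_S+\rho_D}{2}+\frac{1-\rho_S-\rho_D}{2}\,YY',
$$

and $Y'$ is independent of $(X,Y)$ with mean $2\pi-1$. For labeling corruption,

$$
1_{\{Q=1\}}=\frac{1+\tilde Y\tilde Y'}{2},\qquad E[\tilde Y\mid X,Y]=(\rho_--\rho_+)+(1-\rho_+-\rho_-)Y,
$$

and $\tilde Y'$ is independent of $(X,Y,\tilde Y)$ with mean $m$. In both cases, averaging gives $P(Q=1\mid X,Y)=\alpha+AY$. ∎

## 3 Loss Correction Approach

This section is not needed for the main theorem. Suppose $A\neq0$. Any loss $l(t,y)$ is affine in $y\in\{\pm1\}$, so we can replace $y$ by its unbiased estimate $S/A$:

$$
\tilde l(t,Q)=\frac{l(t,1)+l(t,-1)}2+\frac SA\cdot\frac{l(t,1)-l(t,-1)}2 .
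$$

This splitting is the even–odd decomposition used by [Patrini et al., 2016]. By Lemma 1,

$$
E[\tilde l(f(X),Q)\mid X,Y]=l(f(X),Y). \tag{3}
$$

Thus $\tilde l$ is the backward-corrected loss of [Natarajan et al., 2013; Patrini et al., 2017]. In terms of the matrix $T$ of [Dan et al., 2020], it is $(T^\top)^{-1}l$. Their formula omits the transpose, which matters only when $\alpha\ne\frac12$.

For the generalization bounds, let $(X_i,Q_i)_{i\le n}$ be independent draws from $\mathcal Z_Q$ and let $\delta\in(0,1)$. For a function class $F$, put

$$
\mathcal R(F,n)=E\sup_{f\in F}\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad \gamma=\sqrt{\frac{\log(1/\delta)}{2n}},
$$

where the $\sigma_i$ are independent uniform signs. As usual, we assume that minimizers over $F$ exist and that suprema are measurable. We use two textbook facts [Shalev-Shwartz and Ben-David, 2014, Chapter 26].

- *Symmetrization and contraction.* Let $\phi(t,q)$ be $K$-Lipschitz in $t$, and let $D(f)$ be the risk $R_\phi(f)=E\,\phi(f(X),Q)$ minus its empirical version. Then $E\sup_{f\in F}D(f)\le2K\mathcal R(F,n)$.
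- *McDiarmid's inequality.* Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. With probability at least $1-\delta$, it exceeds its mean by at most $cn\gamma$.

They give the standard ERM estimate.

**Lemma 2:** Let $\phi$ be $K$-Lipschitz in $t$, and suppose all values $\phi(f(x),q)$ with $f\in F$ lie in an interval of length $M$. With probability at least $1-\delta$, the empirical minimizer $\hat f$ satisfies

$$
R_\phi(\hat f)\le\min_{f\in F}R_\phi(f)+2K\mathcal R(F,n)+2M\gamma .
$$

*Proof.* Let $f_0$ minimize $R_\phi$ over $F$. Then $R_\phi(\hat f)-R_\phi(f_0)\le\sup_{f\in F}D(f)-D(f_0)$. The right side has mean at most $2K\mathcal R(F,n)$, and one sample changes it by at most $2M/n$. Apply McDiarmid's inequality. ∎

**Theorem 1:** Suppose $\tilde l$ satisfies the hypotheses of Lemma 2 with $K=L_Q$, and write $R_{l,\mathcal Z}(f)=E\,l(f(X),Y)$. With probability at least $1-\delta$, the empirical minimizer $\hat f$ of $\tilde l$ satisfies

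$$
R_{l,\mathcal Z}(\hat f)\le\min_{f\in F}R_{l,\mathcal Z}(f)+2L_Q\mathcal R(F,n)+2M\gamma .
$$

*Proof.* By (3), $R_{\tilde l}=R_{l,\mathcal Z}$. Apply Lemma 2. ∎

The bound in [Dan et al., 2020] has $4L_Q$ in place of $2L_Q$ and implicitly takes $M=1$.

**Theorem 2:** If $l(t,1)$ is convex in $t$ and $l(t,1)-l(t,-1)$ is affine in $t$, then $\tilde l$ is convex in $t$.

*Proof.* The difference $\tilde l(t,Q)-l(t,1)$ is a multiple of $l(t,1)-l(t,-1)$. ∎

For twice differentiable losses, the second hypothesis is their condition $l''(t,1)=l''(t,-1)$. Their sign condition on $T$ is not needed for the unbiased loss.

## 4 Weighted Classification Approach

We now prove the main theorem. The weighted 0-1 loss and its noisy risk are

$$
U_\alpha(t,q)=(1-\alpha)1_{\{q=1\}}1_{\{t\le0\}}+\alpha1_{\{q=-1\}}1_{\{t>0\}},\qquad R_{\alpha,\mathcal Z_Q}(f)=E\,U_\alpha(f(X),Q).
$$

**Theorem 3:** Let $\alpha$ and $A$ be given by (1) for pairing corruption and by (2) for labeling corruption. For every measurable $f$,

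$$
R_{\alpha,\mathcal Z_Q}(f)=A\,R_{\mathcal Z}(f)+B,\qquad\text{where }B=\frac{E|S|-A}{2}.
$$

*Proof.* Let $h=\operatorname{sign}f(X)$. A disagreement between $h$ and $Q$ costs $|S|$, so

$$
2U_\alpha(f(X),Q)=|S|(1-hQ)=|S|-hS .
$$

Taking expectations and using Lemma 1,

$$
2R_{\alpha,\mathcal Z_Q}(f)=E|S|-A\,E[hY]=E|S|-A\bigl(1-2R_{\mathcal Z}(f)\bigr).\qquad∎
$$

In particular, the function $B(X)$ in the original statement can be taken constant.

**Remark 1:** For $A>0$, the two risks have the same minimizers in every function class. For $A<0$, minimizing the weighted risk of $h$ minimizes the clean risk of $-h$. Symmetric noise ($\rho_S=\rho_D$ or $\rho_+=\rho_-$) gives $\alpha=\frac12$, so no weighting is needed in that case.

**Generalization Bound:** For a margin loss $l:\mathbb R\to[0,\infty)$, the weighted surrogate is

$$
l_\alpha(t,Q)=|S|\,l(Qt)=(1-\alpha)1_{\{Q=1\}}l(t)+\alpha1_{\{Q=-1\}}l(-t).
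$$

Let $\hat f_\alpha$ be its empirical minimizer over $F$. For $\theta\in[0,1]$, put

$$
C_\theta(t)=\frac{1+\theta}2\,l(t)+\frac{1-\theta}2\,l(-t),\qquad g(\theta)=\inf_{t\le0}C_\theta(t)-\inf_{t\in\mathbb R}C_\theta(t)\ \ge0.
$$

By definition, $l$ is *classification calibrated* if $g(\theta)>0$ for all $\theta\in(0,1]$ [Bartlett et al., 2006]. We do not assume that $l$ is convex.

**Theorem 4:** Let $l$ be classification calibrated and $L$-Lipschitz. There is a non-decreasing function $\xi$, depending only on $l$, with $\xi(u)\to\xi(0)=0$ as $u\downarrow0$, such that the following holds. Suppose $A\ne0$ and $l(\pm f(x))\le M$ for all $f\in F$ and all $x$. With probability at least $1-\delta$, the classifier $\hat h=\operatorname{sign}(A)\operatorname{sign}\hat f_\alpha$ satisfies

$$
R_{\mathcal Z}(\hat h)-R^*\le\frac1{|A|}\,\xi\Bigl(\min_{f\in F}R_{l_\alpha}(f)-\inf_fR_{l_\alpha}(f)+2L\mathcal R(F,n)+2M\gamma\Bigr),
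$$

where the infimum is over all measurable functions.

*Proof.* Both terms of $g$ are finite infima of affine functions of $\theta$. The first is concave on $[0,1]$, hence lower semicontinuous, and the second is upper semicontinuous. So $g$ is lower semicontinuous and has a positive minimum $c_\varepsilon$ on $[\varepsilon,1]$ for each $\varepsilon\in(0,1]$. Consequently,

$$
\theta\le\varepsilon+g(\theta)/c_\varepsilon\qquad(0\le\theta\le1). \tag{4}
$$

Define $\xi(u)=\inf_{0<\varepsilon\le1}(\varepsilon+u/c_\varepsilon)$. It is non-decreasing and tends to $\xi(0)=0$ as $u\downarrow0$.

Fix $f$ and let $h=\operatorname{sign}f(X)$. Put $w=E[\,|S|\mid X]\le1$, $d=E[S\mid X]$ and $\theta=|d|/w$, with $\theta=0$ if $w=0$. Then

$$
E[l_\alpha(t,Q)\mid X]=\frac{w+d}2\,l(t)+\frac{w-d}2\,l(-t)=w\,C_\theta(t\operatorname{sign}d).
$$

Let $r\ge0$ be the value of this expression at $t=f(X)$ minus its infimum over $t$. If $hd<0$, then $f(X)\operatorname{sign}d\le0$, so $r\ge wg(\theta)$. Multiplying (4) by $w$ then gives

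$$
\tfrac12(|d|-hd)\le\varepsilon+r/c_\varepsilon. \tag{5}
$$

This also holds if $hd\ge0$, since the left side is then zero.

We now take expectations in (5). By Lemma 1, $E[hd]=A\,E[hY]$, so

$$
2R_{\mathcal Z}(\operatorname{sign}(A)h)=1-E[hd]/|A|.
$$

This is smallest at $h=\operatorname{sign}d$. Hence the left side of (5) has mean $|A|\bigl(R_{\mathcal Z}(\operatorname{sign}(A)h)-R^*\bigr)$.

On the right side, $E[r]=R_{l_\alpha}(f)-\inf R_{l_\alpha}$. Indeed, $l$ is continuous, so the pointwise infimum can be approached measurably: at each $x$, take the first rational, in a fixed enumeration, that comes within a given tolerance of it.

Minimizing over $\varepsilon$ yields

$$
|A|\bigl(R_{\mathcal Z}(\operatorname{sign}(A)h)-R^*\bigr)\le\xi\bigl(R_{l_\alpha}(f)-\inf R_{l_\alpha}\bigr).
$$

Finally, take $f=\hat f_\alpha$ and apply Lemma 2 with $\phi=l_\alpha$ and $K=L$. ∎

**Remark 2:** Replacing $\xi(u)$ by $\xi(\max\{1,M\}u)$ gives the terms $4L\mathcal R(F,n)+2\gamma$ printed in [Dan et al., 2020]. Their statement asks only that $\xi$ be non-decreasing with $\xi(0)=0$. For $A>0$ it therefore holds trivially, with $\xi(u)=1_{\{u>0\}}$. The content lies in continuity at zero, which Theorem 4 provides.

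**Remark 3:** Theorem 4 departs from the printed statement in four further ways. Each is necessary if $\xi$ is to be continuous at zero and independent of $F$. In the last three examples, take $X$ uniform on $[0,1]$, $\pi=1$, no noise, the hinge loss and $\delta=n^{-2}$. In each of those, the argument of $\xi$ in the unrepaired bound tends to zero as $n\to\infty$.

- *The sign of $A$.* For $A<0$, the printed factor $A^{-1}$ makes the bound non-positive. It fails when $F$ consists of one suboptimal function.
- *The labels in $l_\alpha$.* The printed loss interchanges $Q=1$ and $Q=-1$. With $F=\{1,-1\}$, it selects the constant $-1$, whose error is $1$.
- *The approximation term.* It must use $l_\alpha$ rather than $U_\alpha$. Let $F$ consist of the constant $0.1$ and the function equal to $1$ on $[0,\frac34]$ and $-1$ elsewhere. The first has error $0$, but ERM selects the second, with error $\frac14$, with probability tending to one.
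- *Boundedness.* Let $F$ consist of the constant $-1$ and the function equal to $-2n$ on $[0,n^{-2}]$ and $1$ elsewhere. Both have second moment at most $5$, so $\mathcal R(F,n)=O(n^{-1/2})$. For $n\ge2$, some sample falls in $[0,n^{-2}]$ with probability greater than $\delta$, and ERM then selects $-1$. The same example shows that Theorem 1 needs a range condition.

None of these repairs concerns Theorem 3.

## 5 Comparison with Earlier Proofs

**The risk identity.** The proof of [Natarajan et al., 2013] is also elementary, so the gain lies in the steps removed. Applied to S-D data, that argument has four steps:

1. Express the noisy posterior through the clean posterior.
2. Write both conditional risks for each of the two predictions.
3. Solve the two resulting equations for $A$ and $B(X)$.
4. Choose $\alpha$ so that the posterior cancels from $A$.

Our Lemma 1 takes the place of the first step, with the constants appearing already factored. One expectation replaces the other three. No posterior $P(Y=1\mid X)$, Bayes threshold or case distinction on the prediction appears.

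**The generalization bound.** The usual route invokes cost-sensitive calibration theory [Scott, 2012]. It transfers calibration from $l$ to $l_\alpha$, forms a Fenchel biconjugate, proves that this function is invertible and applies Jensen's inequality. We integrate the linear inequality (4) instead, and obtain one $\xi$ for all noise rates. The concentration step is the standard one, and we claim no simplification there.

**Borrowed ideas.** The product coding $YY'$ of similarity is used in [Bao et al., 2022]. Reading a signed cost as a label together with a weight is familiar from cost-sensitive learning [Zadrozny et al., 2003]. The normalization by $w$ and the compactness argument for $c_\varepsilon$ appear in [Scott, 2010], and splitting at a level $\varepsilon$ is standard in calibration arguments [Zhang, 2004; Steinwart, 2007]. Our contribution is to let the single variable $S$ serve as both the weight and the estimate of the class label.

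## 6 Conclusion and Future Work

We proved the risk identity for noisy S-D data directly from $E[S\mid X,Y]=AY$. Loss correction substitutes $S/A$ for the class label, while weighted classification uses the sign of $S$ as a label and $|S|$ as its weight. Under instance-dependent noise, the same relation holds with functions $\alpha(X)$ and $A(X)$. A natural next question is when these functions can be estimated from pairs alone.

## References

[Bao et al., 2018] H. Bao, G. Niu, and M. Sugiyama. Classification from pairwise similarity and unlabeled data. In *ICML*, 2018.

[Bao et al., 2022] H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. In *AISTATS*, 2022.

[Bartlett et al., 2006] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

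[Dan et al., 2020] S. Dan, H. Bao, and M. Sugiyama. Learning from noisy similar and dissimilar data. arXiv:2002.00995, 2020. Conference version in *ECML PKDD*, 2021.

[Ghosh et al., 2015] A. Ghosh, N. Manwani, and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 160:93–107, 2015.

[Natarajan et al., 2013] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, pages 1196–1204, 2013. Extended version: Cost-sensitive learning with noisy labels. *JMLR*, 18(155):1–33, 2018.

[Patrini et al., 2016] G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

[Patrini et al., 2017] G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, 2017.

[Scott, 2010] C. Scott. Calibrated surrogate losses for classification with label-dependent costs. arXiv:1009.2718, 2010.

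[Scott, 2012] C. Scott. Calibrated asymmetric surrogate losses. *Electronic Journal of Statistics*, 6:958–992, 2012.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Shimada et al., 2019] T. Shimada, H. Bao, I. Sato, and M. Sugiyama. Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. arXiv:1904.11717, 2019.

[Steinwart, 2007] I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26:225–287, 2007.

[Zadrozny et al., 2003] B. Zadrozny, J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *ICDM*, 2003.

[Zhang, 2004] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85, 2004.
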